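# LOCAL IDENTIFIABILITY OF SMOOTH FORCE FIELDS ON PATH COMPLEXES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Molecular force fields and path complex networks write an energy as a sum of terms attached to small sets of atoms, but they are fitted only to the sum. We determine what the sum leaves undetermined. Consider arbitrary smooth, rigid-motion invariant terms of any order, near a conformation in which the atoms of each term are distinct and no three of them are collinear. Apart from moving a function between terms that both depend on its atoms, the ambiguity is a direct sum of four spaces, computed from the homology of the supports of the terms. For terms with at most four atoms, it consists exactly of dihedral and signed-volume identities. If every set of at most $n$ out of $N>n$ atoms has its own term, the decomposition is unique in this sense if and only if $n\notin\{4,5,7\}$. We also classify all smooth additive identities among distances, angles and dihedral angles, near a conformation in which the atoms of each coordinate are affinely independent. They are generated by the angle sum of a triangle, additivity of dihedral angles, and the laws of sines. Consequently, on a triangle-free bond graph, analytic pair, angle and periodic torsion potentials are determined up to constants by the energy on any nonempty open set of conformations.

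## 1 INTRODUCTION

A molecular mechanics force field is a sum of bond, angle, torsion and non-bonded terms (Mayo et al., 1990). Learned models keep this structure. Some predict the parameters of the classical terms (Wang et al., 2020). Path complex message passing (PCMP) attaches features to 1-, 2- and 3-paths, on the premise that different orders represent different parts of the energy (Anonymous, n.d.). Training data, however, constrain only the total. To give a physical meaning to the contribution of one path or one order, we need to know when two different families of terms have the same sum.

One ambiguity is evident: a function of a bond length can be moved into any learned term that sees the bond. Others are plausible, because $N$ atoms have only $3N-6$ internal degrees of freedom, while a path complex built with a distance cutoff can have of the order of $N^4$ dihedral angles. These coordinates satisfy many nonlinear relations. The question is which relations allow the terms to cancel.

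We answer this question for smooth terms near a nondegenerate conformation. The contributions are as follows:

1. For terms of arbitrary form and order, we give an exact homological formula for the ambiguity (Theorem 3.4). A second formula measures which invariant energies are sums of local terms but not of invariant local terms. We also treat terms that are smooth on all conformations (Theorem 3.6).
2. For classical terms, each a function of one internal coordinate, we list all identities and count them for every path complex of order at most three (Theorem 3.8).
3. We evaluate the formulas for bond graphs without short rings. At order three and girth at least five, the ambiguity comes only from bonds branched at both ends and from five-membered rings (Theorem 3.10).

## 2 RELATED WORK

**Expressivity of Molecular Networks** Path complexes are due to Grigor'yan et al. (2012). Truong & Chin (2024) and Anonymous (n.d.) analyze message passing on them through Weisfeiler–Lehman tests. For geometric models, the main question has been whether the features determine the molecule (Pozdnyakov et al., 2020; Sverdlov & Dym, 2025; Dym et al., 2026). We ask whether the output function determines its summands.

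**Non-uniqueness of Energy Decompositions** Correlated parameters are a known difficulty in force field fitting (Vanommeslaeghe et al., 2015), and the freedom in atomic energies is known as a gauge freedom (Marcolongo et al., 2016). A many-body expansion can be fixed using the energies of isolated fragments (Drautz et al., 2004), which data near one conformation do not supply. Torabi et al. (2026) treat the learning of potentials as an inverse problem. They observe non-identifiability across body orders and then fix a single order. We know of no earlier classification of the ambiguity.

**Mathematical Antecedents** Without invariance, the problem is solved by the anchored decomposition of a multivariate function (Kuo et al., 2010); Bennequin et al. (2020) prove related acyclicity results. Lemma A.2(3) is a form of this known fact. Our double complex is modeled on those of scissors congruence theory (Dupont, 2001). The four-body case parallels the theorem of Sydler (1965) that volume and the Dehn invariant classify polyhedra up to dissection, although we do not use that theorem. The identities of Theorem 3.8 are the abelian relations of a web, and eliminating unknown functions by differentiation is Abel's method (Pereira & Pirio, 2015).

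## 3 IDENTIFIABILITY OF FORCE FIELDS

Let $V$ be a finite set of atoms and $x\in(\mathbb R^3)^V$ a conformation. A $k$-path is a sequence of $k+1$ distinct atoms, identified with its reversal. A path complex is a set of paths closed under deleting an end atom. Smooth means $C^\infty$, and $\tilde H_*$ is reduced simplicial homology over $\mathbb R$. All proofs are in the appendices.

### 3.1 GENERAL FORCE FIELDS

**Definition 3.1** (Support complex). A support complex $K$ is a family of subsets of $V$, called faces, that contains $\emptyset$ and is closed under taking subsets. The link of a face $S$ is
$$\operatorname{lk}S=\{T: T\cap S=\emptyset,\ T\cup S\in K\}.$$
The simplices of $K^\circ$ are the chains, under inclusion, of faces with at least two atoms. A conformation $x^0$ is *regular* if, within each face, the atoms have distinct positions and no three are collinear.

Fix a regular $x^0$. Let $F(S)$ be the space of germs at $x^0$ of smooth functions of $(x_v)_{v\in S}$, with $F(\emptyset)=\mathbb R$. Let $I(S)\subset F(S)$ consist of the germs invariant under rigid motions close to the identity. For a two-atom face $e=\{b,c\}$, write $\mathcal O_e=I(e)$. These are the germs of functions of the distance $r_{bc}$.

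**Definition 3.2** (Force field, gauge space, defect space). A force field on $K$ is a family $f=(f_S)_{S\in K}$ with $f_S\in I(S)$. Its energy is $E_f=\sum_S f_S$. A *transfer* is a force field whose only terms are $f_T=g$ and $f_S=-g$, where $S\subsetneq T$ and $g\in I(S)$. Put
$$\mathcal G(K)=\frac{\{f:E_f=0\}}{\text{span of transfers}},\qquad
\mathcal D(K)=\frac{\{\text{invariant germs in }\sum_{S\in K}F(S)\}}{\{E_f\}}.$$

The gauge space $\mathcal G(K)$ vanishes exactly when the energy determines the terms up to transfers. The defect space $\mathcal D(K)$ vanishes exactly when nothing is lost by requiring each term of an invariant energy to be invariant.

A path complex network with a sum readout and smooth invariant path outputs is a force field on the complex generated by the receptive fields of its paths. Before message passing, the receptive field of a path is its atom set. We let the terms vary independently. For a fixed architecture, or with weights shared between atom types, our results therefore bound the ambiguity from above.

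For an axis $(b,c)$, choose a positive orthonormal frame $(u_1,u_2,u_3)$ depending smoothly on $u_3=(x_c-x_b)/r_{bc}$. Let $\psi_a^{bc}$ be a smooth branch of the polar angle of the projection of $x_a-x_b$ to the $(u_1,u_2)$-plane. The signed dihedral angle is
$$\varphi_{abcd}=\psi_d^{bc}-\psi_a^{bc}. \tag{1}$$

**Definition 3.3** (Dihedral and volume fields).

1. Let $e=\{b,c\}$ be a face, $z=\sum z_{ad}[a,d]$ a 1-cycle of $\operatorname{lk}e$, and $\kappa\in\mathcal O_e$. The *dihedral field* has the terms $z_{ad}\,\kappa(r_{bc})\,\varphi_{abcd}$.
2. Let $z=\sum z_{abcd}[a,b,c,d]$ be a 3-cycle of $K$. The *volume field* has the terms $z_{abcd}\operatorname{Vol}(x_a,x_b,x_c,x_d)$, where Vol is signed volume.

Both have zero energy. For the first this follows from (1). For the second, the signed volume is an alternating sum of determinants of three positions.

**Theorem 3.4.** *For every support complex $K$ and every regular conformation,*
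$$\mathcal G(K)\cong\bigoplus_{e}\big(\tilde H_1(\operatorname{lk}e)\otimes\mathcal O_e\big)\ \oplus\ \tilde H_3(K)\ \oplus\ \tilde H_3(K^\circ)\ \oplus\ \tilde H_6(K),$$
$$\mathcal D(K)\cong\bigoplus_{e}\big(\tilde H_0(\operatorname{lk}e)\otimes\mathcal O_e\big)\ \oplus\ \tilde H_2(K)\ \oplus\ \tilde H_2(K^\circ)\ \oplus\ \tilde H_5(K),$$
*where $e$ runs over the two-atom faces. The first two summands of $\mathcal G(K)$ are represented by the dihedral and volume fields. If all faces have at most four atoms, its last two summands vanish.*

The third summand comes from the invariant volume form of the rotation group, and the fourth from that of the group of rigid motions. They first appear in $\mathcal G(K)$ at body orders five and seven.

**Corollary 3.5.** *Let $K$ consist of all sets of at most $n$ out of $N$ atoms, with $1\le n<N$, and let $x^0$ be regular. Then $\mathcal G(K)\ne0$ exactly when $n\in\{4,5,7\}$, and $\mathcal D(K)\ne0$ exactly when $n\in\{3,4,6\}$.*

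Most of this ambiguity disappears when the energy is known everywhere.

**Theorem 3.6.** *In Definition 3.2, replace germs by functions smooth on all of $(\mathbb R^3)^S$. For invariance under orientation-preserving isometries, $\mathcal G(K)\cong\tilde H_3(K)$, represented by volume fields, and $\mathcal D(K)\cong\tilde H_2(K)$. For invariance under all isometries, both spaces vanish for every $K$.*

### 3.2 CLASSICAL FORCE FIELDS

**Definition 3.7** (Classical force field). Let $P$ be a path complex of order at most three. Its coordinates are the distances $r_{ab}$, angles $\theta_{abc}$ and dihedral angles $\varphi_{abcd}$ of its 1-, 2- and 3-paths. We count $\varphi_{abcd}$ and $\varphi_{dbca}=-\varphi_{abcd}$ as one coordinate. A classical force field assigns a smooth function of one variable to each coordinate. It is *null* if its energy is constant near $x^0$.

Non-bonded pair terms are included by adding 1-paths to $P$. For an axis $\{b,c\}$, let $L_{bc}$ be the graph with an edge $\{a,d\}$ for each coordinate $\varphi_{abcd}$. Define
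$$W_{abc}=\log\big(r_{ab}r_{bc}\sin\theta_{abc}\big),\qquad
W_{abcd}=\log\big(r_{ab}r_{bc}r_{cd}\sin\theta_{abc}\sin\theta_{bcd}\,|\sin\varphi_{abcd}|\big).$$
Expanding the logarithms gives classical force fields on $P$, since $P$ contains the subpaths of its paths. Their energies are the logarithms of twice the area and six times the volume spanned by the path. This gives three families of null fields:

- **(N1)** the sum of the three angles of a triangle, when all three are coordinates of $P$;
- **(N2)** the signed sum of the dihedral angles along a cycle of $L_{bc}$;
- **(N3)** $W_\sigma-W_{\sigma'}$ for two paths of $P$ on the same three or four atoms. These are the laws of sines for triangles and tetrahedra.

**Theorem 3.8.** *Suppose that the atoms of each path of $P$ are affinely independent at $x^0$. Near $x^0$, every null classical force field is a linear combination of constant terms and fields (N1)–(N3). Modulo constant terms, the germs of null fields form a space of dimension*
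$$\#\{S:|S|=3,\ m_S=3\}\;+\;\sum_{\{b,c\}}\dim\tilde H_1(L_{bc})\;+\sum_{|S|\in\{3,4\}}(m_S-1)_+ ,$$
*where $m_S$ is the number of coordinates of $P$ with atom set $S$, and $y_+=\max(y,0)$.*

**Corollary 3.9.** *Let two classical force fields on $P$ have real-analytic pair terms on $(0,\infty)$, angle terms on $(0,\pi)$, and torsion terms on $\mathbb R/2\pi\mathbb Z$. If their energies agree on a nonempty open set, then corresponding torsion terms differ by constants. If no two 2-paths of $P$ have the same atom set, all corresponding terms differ by constants.*

The last hypothesis holds for the paths of a triangle-free bond graph together with all non-bonded pairs.

### 3.3 MOLECULAR PATH COMPLEXES

For a bond graph $G$, let $K_k(G)$ be generated by all pairs of atoms and the atom sets of the paths of $G$ of length at most $k$. Let $c_5(G)$ be the number of five-membered rings, and put
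$$t(G)=\sum_{\text{bonds }bc}(\deg b-2)_+(\deg c-2)_+ .$$
Write $\mathcal O$ for the space of smooth germs in one variable.

**Theorem 3.10.** *At a regular conformation, the following hold.*

1. *If $G$ has girth at least five, then $\mathcal G(K_3(G))\cong\mathcal O^{\,t(G)+10c_5(G)}\oplus\mathbb R^{c_5(G)}$.*
2. *If $k\ge3$ and $G$ has girth greater than $2k$, then $\mathcal G(K_k(G))\cong\mathcal O^{\,t(G)}$. For acyclic molecules this holds at every order $k\ge3$.*

## 4 EXAMPLES

Table 1 evaluates the formulas on bond graphs with hydrogens included. At girth at least five, only (N2) occurs in Theorem 3.8, and each $L_{bc}$ is complete bipartite. The classical null fields then have dimension $t(G)$ modulo constants.

Table 1: Ambiguity at order three, with all pair terms allowed, near a conformation with no four atoms coplanar.

| Molecule | Classical terms, modulo constants | General terms, modulo transfers |
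|---|---|---|
| Methanol | $0$ | $0$ |
| Ethanol | $\mathbb R^{4}$ | $\mathcal O^{4}$ |
| Benzene | $\mathbb R^{6}$ | $\mathcal O^{6}$ |
| Cyclohexane | $\mathbb R^{24}$ | $\mathcal O^{24}$ |
| Furan | $\mathbb R^{3}$ | $\mathcal O^{13}\oplus\mathbb R$ |
| Cyclopentane | $\mathbb R^{20}$ | $\mathcal O^{30}\oplus\mathbb R$ |

For ethanol, exact energies near one conformation leave four arbitrary functions of the C–C distance undetermined in the general 3-path terms. Transfers cannot move them into lower orders. Methanol has no such freedom. Both bond graphs are trees, so they are weakly isomorphic in the sense of Anonymous (n.d.) and have the same path homology. Path homology therefore does not determine the gauge space.

## 5 CONCLUSION

Near a regular conformation, the freedom in splitting an energy into smooth invariant terms is determined by the homology of their supports. For classical terms with affinely independent atoms, it reduces to three elementary families of identities. The results assume exact energies on an open set. Finite samples and conformations with constrained bond lengths are not covered.

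## REFERENCES

Anonymous. Path complex message passing for molecular property prediction. Manuscript under double-blind review, n.d.

D. Bennequin, O. Peltre, G. Sergeant-Perthuis, and J. P. Vigneaux. Extra-fine sheaves and interaction decompositions. arXiv:2009.12646, 2020.

A. Björner. Topological methods. In *Handbook of Combinatorics*. Elsevier, 1995.

R. Drautz, M. Fähnle, and J. M. Sanchez. General relations between many-body potentials and cluster expansions in multicomponent systems. *J. Phys.: Condens. Matter*, 16, 2004.

J. L. Dupont. *Scissors Congruences, Group Homology and Characteristic Classes*. World Scientific, 2001.

N. Dym, T. Amir, G. C. Dang, and C. Morris. A complete geometric message-passing architecture for point clouds. arXiv:2611.26384, 2026.

A. Grigor'yan, Y. Lin, Y. Muranov, and S.-T. Yau. Homologies of path complexes and digraphs. arXiv:1207.2834, 2012.

G. Hochschild and J.-P. Serre. Cohomology of Lie algebras. *Ann. of Math.*, 57, 1953.

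F. Y. Kuo, I. H. Sloan, G. W. Wasilkowski, and H. Woźniakowski. On decompositions of multivariate functions. *Math. Comp.*, 79, 2010.

A. Marcolongo, P. Umari, and S. Baroni. Microscopic theory and quantum simulation of atomic heat transport. *Nature Physics*, 12, 2016.

S. L. Mayo, B. D. Olafson, and W. A. Goddard. DREIDING: a generic force field for molecular simulations. *J. Phys. Chem.*, 94, 1990.

J. V. Pereira and L. Pirio. *An Invitation to Web Geometry*. Springer, 2015.

S. N. Pozdnyakov, M. J. Willatt, A. P. Bartók, C. Ortner, G. Csányi, and M. Ceriotti. On the completeness of atomic structure representations. arXiv:2001.11696, 2020.

Y. Sverdlov and N. Dym. On the expressive power of sparse geometric MPNNs. In *ICLR*, 2025.

J.-P. Sydler. Conditions nécessaires et suffisantes pour l'équivalence des polyèdres de l'espace euclidien à trois dimensions. *Comment. Math. Helv.*, 40, 1965.

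T. Torabi, C. H. Ho, C. Ortner, and R. N. Qiu. Recovering from averages: an inverse problem perspective on machine-learning interatomic potentials. arXiv:2611.26819, 2026.

Q. Truong and P. Chin. Weisfeiler and Lehman go paths: learning topological features via path complexes. In *AAAI*, 2024.

K. Vanommeslaeghe, M. Yang, and A. D. MacKerell. Robustness in the fitting of molecular mechanics parameters. *J. Comput. Chem.*, 36, 2015.

M. L. Wachs. Poset topology: tools and applications. In *Geometric Combinatorics*. AMS, 2007.

Y. Wang et al. End-to-end differentiable molecular mechanics force field construction. arXiv:2010.01196, 2020.

## A HOMOLOGICAL ANALYSIS OF FORCE FIELDS

Without invariance, transfers are the only ambiguity. Invariance introduces Lie algebra cohomology, which in positive degrees lives on faces of at most two atoms, since only these have continuous stabilizers. A double complex combines the two facts.

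### A.1 DIAGRAMS ON A SUPPORT COMPLEX

**Definition A.1** (Diagram). A diagram $M$ assigns a vector space $M(S)$ to each face and compatible linear maps $M(S)\to M(T)$ to inclusions $S\subset T$. The space $C_p(M)$ is spanned by symbols $(m;S;v_1,\dots,v_p)$, linear in $m\in M(S)$ and alternating in the $v_i$. Here the $v_i$ are distinct atoms outside $S$, and $S\cup\{v_1,\dots,v_p\}\in K$. Put
$$\partial(m;S;v_1,\dots,v_p)=\sum_i(-1)^{i-1}\big[(m;S\cup v_i;\dots\hat v_i\dots)-(m;S;\dots\hat v_i\dots)\big].$$
We write $H_p(M)$ for the homology.

This is the boundary formula for the cube in $[0,1]^V$ whose coordinates are $1$ on $S$, free on the $v_i$, and $0$ elsewhere. In particular $\partial^2=0$. The functor $C_*$ is exact. Both $F$ and $I$ are diagrams, and $H_0(I)$ is the space of force fields modulo transfers.

**Lemma A.2.**

1. *If $M$ vanishes except at $S$, then $H_p(M)=\tilde H_{p-1}(\operatorname{lk}S)\otimes M(S)$.*
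2. *If $M$ is the constant diagram $\mathbb R$ on faces with at most one atom and vanishes elsewhere, then $H_p(M)=\tilde H_{p-1}(K^\circ)$ for $p\ge2$.*
3. *$H_p(F)=0$ for $p>0$, and summation identifies $H_0(F)$ with $A=\sum_{S\in K}F(S)$.*

*Proof.* In (1), the complex is the augmented chain complex of the link, up to a shift and a sign.

For $R\in K$, let $Q_R$ be the union of the cubes with $S\supset R$. It is star-shaped about the indicator vector of $R$, hence contractible. In (2), the complex is that of the pair $(Q_\emptyset,Q^\circ)$, where $Q^\circ$ is the union of the cubes with $|S|\ge2$. Triangulating each cube by chains of subsets identifies $Q^\circ$ with $K^\circ$.

For (3), let $\pi_v$ substitute $x_v^0$ for $x_v$. These are commuting projections. If $U_R$ is the image of $\prod_{v\in R}(1-\pi_v)\prod_{v\notin R}\pi_v$, then $F(S)=\bigoplus_{R\subset S}U_R$ and $A=\bigoplus_{R\in K}U_R$. So $C_*(F)$ is the direct sum of the chain complexes of the contractible spaces $Q_R$, with coefficients in $U_R$. □

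### A.2 COHOMOLOGY OF RIGID MOTIONS

Let $\mathfrak g$ be the Lie algebra of vector fields $\xi(y)=\Omega(\xi)y+\tau(\xi)$ on $\mathbb R^3$, with $\Omega(\xi)$ skew. It acts on $F(S)$ by moving all atoms together. Consider the Chevalley–Eilenberg complex
$$\mathcal C^q(S)=\Lambda^q\mathfrak g^*\otimes F(S).$$
Its differential $d$ is the graded derivation with $df(\xi)=\xi f$ for functions and $d\alpha(\xi,\xi')=-\alpha([\xi,\xi'])$ for $\alpha\in\mathfrak g^*$. Its zeroth cohomology is $I(S)$. Regarding the entries of $\Omega$ and $\tau$ as 1-cochains, we have
$$dx_v=\Omega x_v+\tau,\qquad d\tau=\Omega\wedge\tau,$$
where the second identity follows from $d^2=0$.

For $0\le j\le3$, define the $(3-j)$-cochain
$$\omega_{v_1\dots v_j}=\det(x_{v_1},\dots,x_{v_j},\tau,\dots,\tau),$$
multiplying entries in column order. In its differential, the terms containing $\Omega$ add up to a multiple of $\operatorname{tr}\Omega=0$. Hence
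$$d\omega_{v_1\dots v_j}=\sum_{i=1}^j(-1)^{j-i}\omega_{v_1\dots\hat v_i\dots v_j}. \tag{2}$$
In particular $\nu=\det(\tau,\tau,\tau)$ is a 3-cocycle. Let $\rho$ be the 3-cocycle given by the determinant of the three angular velocities.

We also need the derivative of an azimuth. Put $m=\cos\psi_a^{bc}\,u_1+\sin\psi_a^{bc}\,u_2$, so that $\mathbf n=u_3\times m$ is a unit normal of the triangle $abc$. For any motion of the three atoms, write $\dot{\mathbf n}=\varpi\times\mathbf n$. Computing $\mathbf n\cdot\dot m=-m\cdot\dot{\mathbf n}$ in both ways gives
$$\dot\psi_a^{bc}=\varpi\cdot u_3-u_2\cdot\dot u_1. \tag{3}$$
For a rigid motion we can take $\varpi$ to be its angular velocity. So $\eta_e=d\psi_a^{bc}$ does not depend on the auxiliary point $x_a$, and is a 1-cocycle in $\mathcal C^1(e)$, where $e=\{b,c\}$. Its value on the unit rotation about the axis $bc$ is $1$.

**Lemma A.3.** *At a regular conformation, the cohomology of $\mathcal C(S)$ in positive degrees is as follows.*

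1. *For $S=\emptyset$, it has basis $\nu,\rho$ in degree 3 and $\rho\wedge\nu$ in degree 6.*
2. *For $S=\{v\}$, it is $\mathbb R$ in degree 3. The isomorphism evaluates a cochain at $x_v^0$ on the three unit coordinate rotations about $x_v^0$. This evaluation sends $\rho$ to $1$ and $\nu$ to $0$.*
3. *For a two-atom face $e$, it is $\mathcal O_e\,\eta_e$ in degree 1.*
4. *For $|S|\ge3$, it vanishes.*

*Proof.* If $\mathfrak t$ is an ideal with $\mathfrak g/\mathfrak t$ semisimple, then $H^*(\mathfrak g)\cong H^*(\mathfrak g/\mathfrak t)\otimes H^*(\mathfrak t)^{\mathfrak g}$ (Hochschild & Serre, 1953). For the ideal of translations, each factor is $\mathbb R$ in degrees 0 and 3 and vanishes otherwise. The classes of $\nu$ and $\rho$ are independent, as one sees by restricting to translations and to rotations about the origin. The product $\rho\wedge\nu$ spans $\Lambda^6\mathfrak g^*$. This proves (1).

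For $S\neq\emptyset$, let $H\subset SE(3)$ be the stabilizer of $x^0_S$. It is $SO(3)$, $SO(2)$ or trivial in cases (2), (3) and (4). Choose a slice $s\mapsto x(s)$ through $x_S^0$, complementary to the orbit, whose points all have stabilizer $H$. In case (2) the slice is a point. In case (3) it moves one atom along the axis. Choose a local section $\gamma$ of $SE(3)\to SE(3)/H$ over a ball $U$, equal to the identity at the center. Then $(u,s)\mapsto\gamma(u)x(s)$ is a local chart.

To a cochain $\alpha$ associate the family of forms
$$\tilde\alpha_{g,s}(\xi_1g,\dots,\xi_qg)=\alpha(\xi_1,\dots,\xi_q)(g\,x(s))$$
on $\gamma(U)H\cong U\times H$. By Cartan's formula, this identifies $\mathcal C(S)$ with germs of smooth $s$-dependent, right $H$-invariant forms, and $d$ with the exterior derivative. Such forms constitute the complex of $s$-dependent forms on $U$ tensored with $\Lambda^*\mathfrak h^*$. By the Poincaré lemma with parameters, restriction to the center of $U$ gives
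$$H^*(\mathcal C(S))\cong H^*(\mathfrak h)\otimes\{\text{germs of functions of }s\}.$$
Statements (2)–(4) follow. In (2), $\nu$ evaluates to zero because rotations about $x_v^0$ give the origin coplanar velocities. □

### A.3 PROOF OF MAIN RESULTS

For a diagram $M$ of bounded cochain complexes, let $\operatorname{Tot}M$ have $C_p(M^q)$ in degree $q-p$, with differential $D=d+(-1)^q\partial$. Call a map of diagrams an *equivalence* if it induces an isomorphism on cohomology at every face. Filtering by $p$ shows that an equivalence induces an isomorphism on the cohomology of Tot.

*Proof of Theorem 3.4.*

**1. An exact sequence.** By Lemma A.2(3), $\operatorname{Tot}\mathcal C$ has the cohomology of $\Lambda^*\mathfrak g^*\otimes A$. This is zero in degree $-1$, and is the space $A^{\mathfrak g}$ of invariants in degree $0$. Regard $I$ as a subdiagram of $\mathcal C$ in degree zero, and put $B=\mathcal C/I$. Since $\operatorname{Tot}I$ vanishes in positive degrees, the long exact sequence gives
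$$0\to H^{-1}(\operatorname{Tot}B)\to H_0(I)\xrightarrow{\,f\mapsto E_f\,}A^{\mathfrak g}\to H^0(\operatorname{Tot}B)\to0 .$$
Therefore
$$\mathcal G(K)\cong H^{-1}(\operatorname{Tot}B),\qquad\mathcal D(K)\cong H^0(\operatorname{Tot}B). \tag{4}$$

**2. Replacing $B$ by its cohomology.** Let $B'$ be the quotient of $B$ obtained by putting zero on all faces with at least three atoms. By Lemma A.3(4), $B\to B'$ is an equivalence.

For a vertex $v$, choose a complement $Y_v$ to the cocycles in $\mathcal C^2(v)$ that contains $\omega_v$. For $e=\{b,c\}$, choose a complement $Y_e$ to the cocycles in $\mathcal C^1(e)$ that contains $\omega_{bc}$. This is possible because neither cochain is closed, by (2). Define
$$M'(\emptyset)=\langle\nu,\rho,\rho\wedge\nu\rangle,\qquad
M'(v)=Y_v\oplus\mathcal C^{\ge3}(v),\qquad
M'(e)=Y_e\oplus\mathcal C^{\ge2}(e).$$
These subcomplexes are nested for degree reasons, so they form a subdiagram of $B'$. Let $M''(e)=\mathcal O_e\eta_e$, with $M''=0$ on all other faces.

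The complex $M'(v)$ has the cohomology of $\mathcal C(v)$ in degrees at least 3, and none below. The complex $M'(e)$ has that of $\mathcal C(e)$ in degrees at least 2, and none below, so it is acyclic. By Lemma A.3, $M'\oplus M''\to B'$ is an equivalence.

Let $Z$ be the diagram with zero differential that equals $M'(\emptyset)$ at $\emptyset$, equals $\mathbb R$ in degree 3 at each vertex, and vanishes elsewhere. Its maps from $\emptyset$ to vertices send $\rho$ to $1$ and the other two generators to $0$. The identity at $\emptyset$ and the evaluations of Lemma A.3(2) define an equivalence $M'\to Z$.

Thus $B$ may be replaced by $M''\oplus Z$, which is a direct sum of four diagrams. Lemma A.2 computes their homology for the values of $p$ we need:

| Generator | Degree $q$ | Faces | $H_p$ |
|---|---|---|---|
| $\eta_e$ | 1 | two-atom faces | $\bigoplus_e\tilde H_{p-1}(\operatorname{lk}e)\otimes\mathcal O_e$ |
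| $\nu$ | 3 | $\emptyset$ | $\tilde H_{p-1}(K)$ |
| $\rho$ | 3 | $\emptyset$ and vertices | $\tilde H_{p-1}(K^\circ)$ |
| $\rho\wedge\nu$ | 6 | $\emptyset$ | $\tilde H_{p-1}(K)$ |

Taking $p=q+1$ and $p=q$ in (4) gives the two formulas. If faces have at most four atoms, then $\dim K\le3$ and $\dim K^\circ\le2$, so the last two summands of $\mathcal G(K)$ vanish.

**3. Dihedral fields.** For $z$ and $\kappa$ as in Definition 3.3(1), put
$$y_2=\sum z_{ad}(\kappa\eta_e;e;a,d),\qquad
y_1=\sum z_{ad}\big[(\kappa\psi^{bc}_a;e\cup a;d)-(\kappa\psi^{bc}_d;e\cup d;a)\big].$$
We have $dy_2=0$. Because $z$ is a cycle, $\partial y_2=dy_1$, and $\partial y_1$ is minus the dihedral field. So $y_1+y_2$ is a cocycle of $\operatorname{Tot}B$, and the connecting map sends it to minus the dihedral field. Its image in $\operatorname{Tot}B'$ is $y_2$, which represents $[z]\otimes\kappa$.

**4. Volume fields.** View a 3-cycle $z$ as an alternating function of four atoms, zero off the faces of $K$. Its sum over any one argument vanishes. For $0\le j\le3$, summing over ordered quadruples, put
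$$y_j=\sum z(v_1,\dots,v_4)\,(\omega_{v_1\dots v_j};\{v_1,\dots,v_j\};v_{j+1},\dots,v_4),$$
$$y'_j=\sum z(v_1,\dots,v_4)\,(\omega_{v_1\dots v_j};\{v_1,\dots,v_{j+1}\};v_{j+2},\dots,v_4).$$
Alternation and the cycle condition give $\partial y_j=(4-j)y'_j$. Equation (2) gives $dy_0=0$ and $dy_{j+1}=(j+1)y'_j$ for $j\le2$. Hence there are nonzero constants $\lambda_j$ such that $y=\sum\lambda_jy_j$ satisfies $Dy=y'_3$. This is a fixed nonzero multiple of the volume field. The image of $y$ in $\operatorname{Tot}B'$ lies in $\operatorname{Tot}M'$, by the choice of $Y_v$ and $Y_e$. It maps to $\lambda_0y_0$ in $\operatorname{Tot}Z$, a fixed nonzero multiple of $[z]$ in the $\nu$ summand. □

*Proof of Corollary 3.5.* For $n=1$ all the summands vanish. Let $n\ge2$. The complexes $K$ and $\operatorname{lk}e$ are proper skeleta of simplices. Their reduced homology is nonzero exactly in degrees $n-1$ and $n-3$, respectively. The complex $K^\circ$ is the order complex of ranks $2,\dots,n$ of the Boolean lattice. Its reduced homology is concentrated in degree $n-2$, with dimension the number of permutations of $N$ letters with descent set $\{2,\dots,n\}$ (Wachs, 2007, §3.4). This number is positive for $n<N$. Now apply Theorem 3.4. □

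*Proof of Theorem 3.6.* Let $\Gamma$ be $SO(3)$ or $O(3)$, according to the case. Use
$$\mathcal C^q(S)=\big(\Lambda^q(\mathbb R^3)^*\otimes C^\infty((\mathbb R^3)^S)\big)^\Gamma,$$
with the Chevalley–Eilenberg differential of the translations. Lemma A.2(3) holds for global functions with the same proof. Exactness survives taking $\Gamma$-invariants, by averaging. So (4) holds again.

For $S\ne\emptyset$, use one position and the relative positions as coordinates. Before taking invariants, $\mathcal C(S)$ is the de Rham complex of $\mathbb R^3$ with parameters, so $B(S)$ is acyclic. Hence $B$ is equivalent to its quotient concentrated at $\emptyset$. That quotient is $\mathbb R\nu$ in degree 3 for $SO(3)$, and zero for $O(3)$. Lemma A.2(1) gives the formulas, and the computation in Step 4 identifies the volume fields. □

## B IDENTITIES AMONG INTERNAL COORDINATES

The main tool slides two atoms along their common line. For a function $E$, define
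$$(\mathcal L_{ad}E)(x)=\partial_s\partial_t\big|_{s=t=0}\,E\big(x_a+s(x_d-x_a),\ x_d+t(x_d-x_a)\big),$$
with all other atoms fixed. We use two elementary facts.

**(F1)** For independent plane vectors $p,q$, the oriented angle $\vartheta$ from $p+s(q-p)$ to $q+t(q-p)$ is a function of $s$ plus a function of $t$. Its partial derivatives at zero are $-\det(p,q)/|p|^2$ and $\det(p,q)/|q|^2$. Hence, at zero,
$$\partial_s\partial_t\,h(\vartheta)=-\sin^2\vartheta\;h''(\vartheta).$$

**(F2)** For $m\in\{3,4\}$ affinely independent points, replace $x_i$ by $(1-t_i)x_i+t_ix_{i+1}$, with cyclic indices. The area or volume is multiplied by $\prod(1-t_i)+(-1)^{m-1}\prod t_i$. So $\partial_{t_1}\cdots\partial_{t_m}$ of its logarithm is nonzero at zero. The same derivative kills every function that omits one of the points.

*Proof of Theorem 3.8.* Let $E$ be the energy of a null field.

**1. The form of a torsion term.** Let $h$ be the term of $\varphi=\varphi_{abcd}$, and put $w(\varphi)=\sin^2\varphi\,h''(\varphi)$. While $a$ and $d$ slide, the planes $abd$ and $acd$ stay fixed. So the dihedral angle of this tetrahedron at $ad$ is constant, those at $ab$ and $ac$ do not depend on $t$, and those at $db$ and $dc$ do not depend on $s$. Projecting along $bc$ and using (F1) gives $\mathcal L_{ad}h(\varphi)=-w(\varphi)$. Every remaining term of $E$ omits one of $a,b,c,d$. Therefore
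$$\mathcal L_{ad}E=-w(\varphi)+(\text{a function omitting }b)+(\text{a function omitting }c).$$
Moving $b$ along the axis does not change $\varphi$, so $(x_c-x_b)\cdot\nabla_b\,w(\varphi)=0$ identically. Differentiating this identity in $x_c$ yields
$$\sum_{i=1}^3(x_c-x_b)_i\,\frac{\partial}{\partial x_{b,i}}\nabla_c\,\mathcal L_{ad}E=w'(\varphi)\,\nabla_b\varphi . \tag{5}$$
The same holds with $b$ and $c$ exchanged.

By translation invariance, $\nabla_b\varphi+\nabla_c\varphi=-\nabla_a\varphi-\nabla_d\varphi$. This is nonzero, because the last two vectors are nonzero normals of the nonparallel planes $abc$ and $bcd$. Since $E$ is constant, $w'=0$. Hence
$$h(\varphi)=\alpha+\beta\varphi+\gamma\log|\sin\varphi|$$
for constants $\alpha,\beta,\gamma$ depending on the term.

**2. Removing the logarithms.** The function $\log|\sin\varphi_{abcd}|$ differs from $\log|\operatorname{Vol}(x_a,x_b,x_c,x_d)|$ by functions of at most three atoms. By (1), $\varphi_{abcd}$ is itself a sum of such functions. So (F2) shows that the coefficients $\gamma$ sum to zero on each set of four atoms. After subtracting fields (N3), every torsion term is affine.

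Orient each axis once and for all, and apply (1). The torsion energy becomes a constant plus $\sum\mu_a^{bc}\psi_a^{bc}$, where $\mu^{bc}$ is the boundary of the 1-chain of slopes $\beta$ on $L_{bc}$. Every summand of $E$ now involves at most three atoms.

**3. The form of an angle term.** Fix three atoms on a path and call them $1,2,3$. Let $\theta_i$ be the angle at $i$, and $\psi_i$ the azimuth of $i$ about the opposite side. With the other atoms fixed and absent terms read as zero,
$$T=\sum_i g_i(\theta_i)+\sum_i\mu_i\psi_i$$
is a sum of functions each omitting one of $1,2,3$.

When $1$ and $2$ slide along their line, each of $\theta_1,\theta_2,\psi_1,\psi_2,\psi_3$ depends on at most one of the two parameters. By (F1), $\mathcal L_{12}T=-\sin^2\theta_3\,g_3''(\theta_3)$. This must be independent of $x_3$. Since $\nabla_3\theta_3\ne0$, it is constant. By symmetry,
$$g_i(\theta)=\alpha_i+\beta_i\theta+\gamma_i\log\sin\theta .$$

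Within the fixed plane of the triangle, each $\theta_i$ is a difference of two direction angles, and $\psi_i$ depends only on the atoms of its axis. Also, $\log\sin\theta_i$ is the logarithm of the area plus pair terms. So (F2) gives $\sum\gamma_i=0$. After subtracting further fields (N3), we have $\gamma_i=0$ on every triple.

**4. The linear terms.** Put $p=x_1-x_3$ and $q=x_2-x_3$, and let $\mathbf n$ be a unit normal of the triangle. For fixed $x_3$, call a function *split* if it is a function of $p$ plus a function of $q$. The gradient $\nabla_3T$ is split.

Moving $x_3$ with velocity $y$ rotates the plane with $\varpi=\pm(\mathbf n\cdot y)(q-p)/|p\times q|$. The last term of (3) contributes only split functions. Using $\theta_3=\pi-\theta_1-\theta_2$, we find that
$$\pm(\beta_1-\beta_3)\frac{\mathbf n\times p}{|p|^2}\pm(\beta_2-\beta_3)\frac{\mathbf n\times q}{|q|^2}
+\frac{\mathbf n}{|p\times q|}\left[(q-p)\cdot\Big(\pm\mu_1\frac{q}{|q|}\pm\mu_2\frac{p}{|p|}\pm\mu_3\frac{q-p}{|q-p|}\Big)\right] \tag{6}$$
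is split. The signs are fixed by the orientations.

Substitute $p/s$ and $q/t$ for $p$ and $q$, with $s,t$ near $1$. Then (6) becomes a linear function of $(s,t)$ plus
$$\pm\mu_3\,\frac{|sq-tp|}{|p\times q|}\,\mathbf n .$$
Since $\partial_s\partial_t|sq-tp|=-st\,|p\times q|^2/|sq-tp|^3\ne0$, we get $\mu_3=0$. By symmetry all $\mu_i$ vanish.

Now the $s$-derivative shows that $(\beta_1-\beta_3)\,\mathbf n\times p/|p|^2$ is independent of $q$. Rotating $q$ about $p$ changes $\mathbf n\times p$, so $\beta_1=\beta_3$. Likewise $\beta_2=\beta_3$.

Thus the angle terms on each triple form a multiple of (N1), up to constants, and that multiple is zero if an angle is absent. Since every $\mu^{bc}$ vanishes, the torsion slopes form cycles of the graphs $L_{bc}$. Subtract the corresponding fields (N1) and (N2).

**5. Pair terms.** Only pair terms $f(r_{ab})$ and constants remain. From $\nabla_a\nabla_bE=0$, the Hessian of $y\mapsto f(|y|)$ vanishes. One of its eigenvalues is $f'(|y|)/|y|$, so $f$ is constant.

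**6. Dimension.** On each set $S$ of three or four atoms, choose one path for each of its $m_S$ coordinates. Steps 2 and 3 need only the $(m_S-1)_+$ fields (N3) comparing these paths with one of them. Add the fields (N1), and the fields (N2) for a cycle basis of each $L_{bc}$. This family spans the null fields modulo constants. It is independent: compare first the coefficients of $\log|\sin\varphi|$, then those of $\log\sin\theta$, and then the linear terms. □

*Proof of Corollary 3.9.* Choose $x^0$ in general position in the open set, and apply Theorem 3.8 to the difference of the two fields. Each torsion difference satisfies $h'(\varphi)\sin\varphi=\beta\sin\varphi+\gamma\cos\varphi$ on an interval, hence everywhere by analyticity. Putting $\varphi=0$ gives $\gamma=0$, and periodicity gives $\beta=0$.

In the basis of Step 6, only (N1) and the three-atom fields (N3) can then occur. Both require two 2-paths on the same atoms. If there are none, all differences are constant near $x^0$, and so constant by analyticity. □

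## C SUPPORT COMPLEXES OF BOND GRAPHS

*Proof of Theorem 3.10.* A pair of atoms on no path of length at most $k$ has an empty link. It adds a 1-cell to $K$ and an isolated point to $K^\circ$. Such pairs do not affect $\mathcal G(K)$, and we omit them.

**1. Order three.** At girth at least five, all 3-paths are induced, and two atoms have at most one common neighbor. The links are graphs, of three kinds.

- For a bond $bc$, the paths $abcd$ give the complete bipartite graph between the other neighbors of $b$ and those of $c$. Its cycle space has dimension $(\deg b-2)_+(\deg c-2)_+$. Any further atom is joined to at most one vertex on each side. It is joined to both exactly when it closes a five-membered ring through $bc$.
- For nonadjacent $a,c$ with common neighbor $b$, the paths through $abc$ give a star centered at $b$. Each path $ayy'c$ closes a five-membered ring and adds an edge between two leaves.
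- For any other pair, the link is a matching.

Each five-membered ring contains ten pairs, so $\sum_e\dim\tilde H_1(\operatorname{lk}e)=t(G)+10c_5(G)$.

Now consider a path $abcd$. Its triple $\{a,b,d\}$ lies in a second tetrahedron exactly when $a$ and $d$ have a common neighbor. In that case the path lies in a unique five-membered ring, and the triple lies in exactly two tetrahedra. A 3-cycle therefore vanishes on paths outside such rings. On the five tetrahedra of one ring, it is a multiple of the boundary of the 4-simplex. So $\dim\tilde H_3(K)=c_5(G)$, and Theorem 3.4 gives (1).

**2. Higher orders.** We use the following fact: an order-preserving self-map $f$ of a poset, with $f(S)\ge S$ for all $S$ or $f(S)\le S$ for all $S$, is a homotopy equivalence onto its image (Björner, 1995).

At girth greater than $2k$, two atoms are joined by at most one path of length at most $k$. So each nonempty face lies in a unique minimal such path. Sending a face to this path replaces $K$, $K^\circ$ and $\operatorname{lk}e$ by three posets of paths of length at most $k$: all of them, those of positive length, and those strictly containing $e$.

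Build the first two posets by adding paths in order of length. A path of length at least three is attached as a cone over its proper subpaths. These form two cones, with apexes its two end-deleted faces. The cones meet in a cone whose apex is the path with both ends deleted. Their union is contractible, so the homotopy type does not change. Both posets are therefore homotopy equivalent to complexes of dimension at most two, and
$$\tilde H_3(K)=\tilde H_3(K^\circ)=\tilde H_6(K)=0 .$$

If $e$ is not a bond, the third poset has a least element and is contractible. If $e=bc$ is a bond, truncate each path to at most one atom on either side of $bc$. The image is the face poset of the complete bipartite graph in part 1. Hence $\sum_e\dim\tilde H_1(\operatorname{lk}e)=t(G)$, and Theorem 3.4 gives (2). □
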